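# Polynomial Attention Needs a Superlinear State: A Sharp Exponent from Single-Location Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient attention layers often replace the exponential of the softmax by a polynomial. Duranthon et al. (2025) showed that one linear head fails at single-location regression on long sequences, whereas one softmax head is Bayes-optimal. We determine how far this separation extends when one allows more heads, a higher degree and an arbitrary decoder in exact arithmetic. For sequences of length $L$ and an activation of degree $p\ge2$, we prove that $L^{1+1/p+o(1)}$ heads are necessary and sufficient. With polynomially fewer heads, the risk tends to that of the null predictor, in every embedding dimension. The lower bound holds for any sum of polynomial token features. Such a state must therefore be polynomially larger than the key–value cache of the softmax head it replaces. For linear attention on the maximum-correlation task, we compute the exact optimal risk and show that neither heads nor depth help at leading order.

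## 1 Introduction

Many long-context language models summarize a sequence by a running sum of token features, called the state. Linear attention is the simplest example (Katharopoulos et al., 2020). More accurate variants use a Taylor polynomial of the exponential (Arora et al., 2024) or a higher power of the score (Kacham et al., 2024). Experiments identify retrieval as a main weakness of these models, and find that it improves with the size of the state (Arora et al., 2024).

Duranthon et al. (2025) explained this weakness through single-location regression (SLR), where the label is read from one of $L$ tokens. When that token is the one best aligned with a hidden key, a softmax head reaches zero risk and a linear head has risk $1-O(\log L/L)$. The null predictor has risk $1$.

Their lower bound concerns one head of degree one, whose output is the prediction. A practitioner would add heads, raise the degree, and process the outputs with a deep network. The usual memory lower bounds cannot assess these remedies, because the task needs almost no memory: softmax solves it by accumulating a numerator and a denominator.

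**Contributions and organization.** Section 3 defines the task and the predictors. We then prove the following.

- Any state made of at most $L^{d/(d-1)-a}$ features of degree $d\ge3$, with $a>0$ fixed, has risk tending to $1$ (Section 4.1). This holds for every decoder and every embedding dimension, on both tasks of Duranthon et al.
- The exponent is sharp: $O(L^{d/(d-1)})$ heads reach the Bayes risk (Section 4.2).
- For linear attention, which corresponds to $d=2$, the single-head formula of Duranthon et al. remains optimal at leading order over all widths and depths (Section 4.3).
- We develop tools to control a sum of independent polynomial vectors whose dimension exceeds the number of summands (Section 5).

| Activation | State size needed to retrieve the best-aligned token |
|---|---|
| softmax | $2$ numbers suffice |
| polynomial of degree $p\geq2$ | $L^{1+1/p+o(1)}$ |
| linear | no size suffices |

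## 2 Further related work

**Single-location regression.** The task was introduced by Marion et al. (2025). Later work studies the specialization of softmax heads (Sagitova et al., 2026; Catteau et al., 2026) and axial attention (Pantea and Dieuleveut, 2026). On Gaussian mixtures, Gabet et al. (2026) separate softmax from deep linear attention by observing that the latter stays linear in the query. We use the same observation in Section 4.3.

**Lower bounds on the state.** Counting and communication arguments give $\Omega(L)$ bits for recall and copying (Arora et al., 2024; Jelassi et al., 2024). They require finite precision and cannot exceed the size of the input. Opazo (2026) proves worst-case feature-rank bounds in exact arithmetic for affine and polynomial readouts, and shows that unrestricted decoders escape them.

For sum pooling with continuous maps, dimension $L$ is needed to represent the maximum exactly (Wagstaff et al., 2019). In the other direction, $O(L)$ analytic non-polynomial features determine any multiset of $L$ points in the plane (Amir et al., 2023). Our bound is superlinear, holds on average and allows every decoder. We know of no earlier bound with these properties.

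**Tensors and Gaussian analysis.** Our upper bound is an application of the identifiability theorem of Chiantini et al. (2017). Its scaling is familiar from dense associative memories (Krotov and Hopfield, 2016). The new point is that no other choice of polynomial features improves the exponent.

Gaussian approximation of a sum of $L$ tensor powers of order $d$ in dimension $D$ is known for $L\gg D^{2d-1}$ (Mikulincer, 2020). We must work close to $L=D^{d-1}$, and with arbitrary features. We borrow three ideas:

- variational bounds on Fisher information (Artstein et al., 2004), here in the form of Stein kernels;
- iterated Gaussian integration by parts (Nourdin and Peccati, 2010);
- the removal of dominant factors from a polynomial (De and Servedio, 2014; Kane, 2017).

The sharp exponent comes from combining them with the subadditivity of matrix entropy (Chen and Tropp, 2014).

## 3 Task and data model

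### 3.1 Single-location regression

Let $k^*,v^*\in\mathbb R^D$ be orthonormal. This is the high-dimensional geometry of Duranthon et al., with the factor $1/\sqrt D$ absorbed. For tokens $X_1,\dots,X_L\in\mathbb R^D$, write $\chi_\ell=k^*\cdot X_\ell$ and $z_\ell=v^*\cdot X_\ell$. A hidden index $\epsilon^*$ is uniform on $\{1,\dots,L\}$, and the label is
$$y=z_{\epsilon^*}.$$
Given $\epsilon^*$, the sequence has a permutation-equivariant density $g_\nu(\epsilon^*,\chi)$ with respect to the standard Gaussian law. There are two main examples.

**Spiked-SLR.** The tokens are independent standard Gaussians, except that $X_{\epsilon^*}$ has mean $\sqrt\nu\,k^*$.

**Max-SLR.** The tokens are independent standard Gaussians, and $\mathbb P(\epsilon^*=\ell\mid X)\propto e^{\nu\chi_\ell}$. At $\nu=\infty$, we have $\epsilon^*=\arg\max_\ell\chi_\ell$.

In both cases one softmax head reaches the Bayes risk $\mathcal E_{\rm Bayes}$, as a limit when $\nu=\infty$ (Duranthon et al., 2025, Proposition 4.2). This risk is zero for max-SLR at $\nu=\infty$. It tends to zero for spiked-SLR with $\nu\ge3\log L$, since the relevant token then has the largest score with probability tending to one.

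### 3.2 Predicting from a polynomial state

A feature map of degree $d$ and size $m$ is a map $\Phi:\mathbb R^D\to\mathbb R^m$ whose coordinates are polynomials of degree at most $d$. The state and the minimal risk are
$$U=\sum_{\ell=1}^L\Phi(X_\ell),\qquad \mathsf E_{d,m}=\inf_{\Phi,F}\ \mathbb E\,(y-F(U))^2 .$$
The decoder $F$ is any measurable function. Both $\Phi$ and $F$ may depend on $k^*,v^*,\nu$ and $L$. A lower bound on $\mathsf E_{d,m}$ therefore holds whatever the training method and sample size.

**Element-wise heads.** If $\sigma$ is a polynomial of degree $p$, the head $\sum_\ell\sigma(k\cdot X_\ell)(v\cdot X_\ell)$ is one feature of degree $d=p+1$. Any network applied to $H$ such heads is covered with $m=H$.

**Normalized heads.** Dividing by $\sum_\ell\sigma(k\cdot X_\ell)$ adds one feature per head.

**Kernelized attention.** With a kernel feature map $\varphi$ of degree $p$, the state consists of the entries of $\sum_\ell\varphi(KX_\ell)(VX_\ell)^\top$ and $\sum_\ell\varphi(KX_\ell)$. The decoder may query these states adaptively, through any number of layers.

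## 4 Comparison of softmax with polynomial states

The results of this section are proved in Appendix B.

### 4.1 Lower bound on the state size

**Theorem 4.1.** *Fix $d\ge3$ and $\eta\in(0,1)$. There is $L_0(d,\eta)$ such that, for all $L\ge L_0$ and all $D\ge2$,*
$$m\le L^{(1-\eta)\frac d{d-1}}\quad\Longrightarrow\quad \mathsf E_{d,m}\ge1-L^{-\eta/40}.$$
*This holds for max-SLR with any $\nu\in[0,\infty]$, and for spiked-SLR with $\nu\le L^{\eta/(10d)}$.*

The Bayes predictor depends only on the $2L$ numbers $(\chi_\ell,z_\ell)$, so a superlinear bound may be surprising. The intuition is that there are only $O(1)$ linearly independent features of degree $d$ in these two coordinates. A family of $m$ features must involve about $m^{1/d}$ further coordinates, whose values the decoder does not know. The state then gives $m$ equations in about $Lm^{1/d}$ unknowns, and these counts balance at $m=L^{d/(d-1)}$.

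This count only suggests that the whole sequence cannot be reconstructed. The theorem shows that no constant fraction of the variance of a single value can be explained, even though that value belongs to an outlier.

### 4.2 A matching construction

**Proposition 4.2.** *Let $d\geq3$ and $D\ge D_0:=\max\{7,\lfloor(d!L)^{1/(d-1)}\rfloor+1\}$. For every weight $g_\nu$,*
$$\mathsf E_{d,m}=\mathcal E_{\rm Bayes}\qquad\text{for}\quad m=\binom{D_0+d}{d}=O\big(L^{d/(d-1)}\big).$$
*The features can be taken to be element-wise heads with any prescribed polynomial activation $\sigma$ of degree $d-1$ such that $\sigma(0)\ne0$.*

Together, the two results identify the critical number of heads and the critical embedding dimension.

**Corollary 4.3.** *Fix $a>0$ and a polynomial activation $\sigma$ of degree $p\ge2$ with $\sigma(0)\ne0$. Consider max-SLR at $\nu=\infty$, or spiked-SLR with $3\log L\le\nu\le L^{o(1)}$, and let $L\to\infty$.*

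1. *With at most $L^{1+1/p-a}$ heads, the minimal risk over weights and decoders tends to $1$. The same holds for any number of heads if $D\le L^{1/p-a}$.*
2. *There is a constant $C_p$ such that, if $D\ge C_pL^{1/p}$, then $C_pL^{1+1/p}$ heads achieve risk tending to $0$.*

For example, the second-order Taylor expansion of the exponential needs $L^{3/2+o(1)}$ heads to replace one softmax head.

### 4.3 Linear attention

For $d=2$ the count of unknowns is misleading, because the state is invariant under rotations that mix the tokens. Let $f(L)$ be the expected maximum of $L$ independent standard Gaussians. Let $c_L$ be the expected norm of a standard Gaussian vector in $\mathbb R^{L-1}$, so that $L-2\le c_L^2\le L-1$.

**Proposition 4.4.** *For max-SLR at $\nu=\infty$, with $L\ge3$, $D\geq 2$ and $m\ge4$,*
$$\mathsf E_{2,m}=1-\frac1L-\frac{f(L)^2}{c_L^2}.$$

One linear head has risk $1-(1+f(L)^2)/L$ (Duranthon et al., 2025, Corollary 4.4). Additional heads and a nonlinear decoder thus improve the explained variance only by a factor $1+O(1/L)$.

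The bound also covers any stack of unmasked residual linear self-attention layers, followed by mean pooling and a decoder. Each layer applies the same affine map to all tokens, with coefficients determined by their first two empirical moments. By induction, the pooled output is a function of the first two moments of the input.

## 5 How the other tokens hide the relevant one

We prove Theorem 4.1 by showing that deleting the relevant token barely changes the law of the state. The difficulty is that its contribution is not small. After whitening by the covariance of $U$, its squared norm is typically of order $m/L\gg1$.

The three steps below are proved in Appendix A. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|P\|^2=\mathbb E|P(x)|^2$ for standard Gaussian $x$. The Gaussian divergence of a vector field $Z$ is $\delta Z=x\cdot Z-\operatorname{div}Z$. The $r$-th chaos is the span of the Hermite polynomials of degree exactly $r$. No constant or $o(1)$ term depends on $D$, $m$ or the features.

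The first step writes a polynomial as the divergence of a field along which a given map $V$ varies slowly. This is possible outside a subspace whose dimension is of the same order as that of the polynomials in $s$ variables.

**Proposition 5.1.** *Let $V:\mathbb R^D\to\mathbb R^m$ have degree at most $d$, and let $r\ge1$ and $s\ge2$ be integers. There is a subspace $\mathcal S_r$ of the $r$-th chaos, of dimension at most $Cs^r$, with the following property. On its orthogonal complement in that chaos, there is a linear map $P\mapsto Z[P]$ into vector fields of degree at most $r-1$ such that*
$$\delta Z[P]=P,\qquad \|Z[P]\|^2\le C\log s\,\|P\|^2,\qquad \|\nabla V\,Z[P]\|^2\le C\,\frac{\log s}{s}\,\|V\|^2\|P\|^2 .$$
*Here $C$ depends only on $d$ and $r$.*

The second step shows that a vanishing fraction of the tokens already makes the law of the state smooth. For fixed $d\ge3$ and $\eta\in(0,1)$, set
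$$\bar m=L^{(1-\eta)d/(d-1)},\qquad n=\lceil L^{1-\eta/2}\rceil,\qquad\text{so that}\quad \bar m^{1-1/d}/n\le L^{-\eta/2}.\tag{1}$$

**Proposition 5.2.** *Let $B=\lceil36/\eta\rceil+1$ and let $L$ be large. Let $\Phi$ have degree $d$ and size $m\le\bar m$, with centered orthonormal coordinates under the Gaussian law. Put $S=\sum_{\ell\le Bn}\Phi(x_\ell)$, for independent standard Gaussians $x_\ell$. There are random variables $\psi\in[0,1]$ and $\Xi\in\mathbb R^m$, with $\mathbb P(\psi\ne1)\le L^{-4}$, such that*
$$\mathbb E[\psi\,\nabla F(S)]=\mathbb E[F(S)\,\Xi]$$
*for every smooth bounded $F$ with bounded gradient. Moreover, $\mathbb E\,\Xi\Xi^\top\preceq M$ for a positive definite matrix $M$ satisfying*
$$\operatorname{Tr}M\le L^{o(1)}\,\bar m/n,\qquad |M|\le L^{o(1)}\sqrt{\bar m}/n .$$

The third step shows that a smooth function cannot detect a polynomial shift, even a long one, if its second moment is spread over enough directions.

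**Proposition 5.3.** *Fix $d\ge3$ and $\kappa\in(0,1)$. There is an integer $K=K(\kappa)$ with the following property. Let $V:\mathbb R^D\to\mathbb R^m$ have degree at most $d$. Suppose that, for some integer $s\in[2,L]$, the matrix $\Sigma=\mathbb E\,VV^\top$ satisfies*
$$\operatorname{Tr}\Sigma\le s\,L^{-\kappa},\qquad|\Sigma|\le s^{1-d/2}L^{-\kappa}.$$
*If $h:\mathbb R^m\to\mathbb R$ is smooth and $|\nabla^jh|\le1$ everywhere for $1\le j\le K$, then*
$$|\mathbb E\,h(V)-h(0)|\le L^{-\kappa/2+o(1)}.$$

When $s\approx m^{1/d}$ and $\Sigma\approx I_m/L$, both hypotheses read $m^{1-1/d}\ll L$. This is the threshold of Theorem 4.1.

We close with the limits of these results. All tokens pass through the same polynomial map, and this assumption is needed: position-dependent features can store the $2L$ relevant numbers, and non-polynomial features include softmax. The bounds match up to a factor $L^{o(1)}$, and we have not optimized $L_0$. Finally, the decoder of Proposition 4.2 solves an overcomplete tensor decomposition, and we do not claim that it is efficient.

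## A Gaussian estimates

Constants $C$ depend only on degrees and on the fixed parameters $\eta,\kappa$. We use four standard facts (see Nourdin and Peccati, 2012).

**(G1) Integration by parts.** $\mathbb E[\nabla G\cdot Z]=\mathbb E[G\,\delta Z]$ whenever $G$, $Z$ and their first derivatives grow at most polynomially.

**(G2) Moments.** Vector-valued polynomials of degree at most $r$ satisfy $\mathbb E|P|^4\le9^r\|P\|^4$ and $\|\nabla P\|^2\le r\|P\|^2$. In particular, $\mathbb E[|P|^2|P'|^2]\le 9^r\|P\|^2\|P'\|^2$.

**(G3) Wick polynomials.** For $t\in(\mathbb R^D)^{\otimes r}$, let $I_r(t)$ be the projection of $\langle t,x^{\otimes r}\rangle$ on the $r$-th chaos. We call the $r$ factors of the tensor product its *legs*. Then $\|I_r(t)\|^2\le r!|t|^2$, and $\mathbb E\,I_r(t)I_r(t')=r!\langle t,t'\rangle$ if $t$ is symmetric. A product $I_r(t)I_j(t')$ is the sum, over all partial matchings between the legs of $t$ and those of $t'$, of the Wick polynomials of the contracted tensors.

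Let $Z_i[t]$ be the vector field obtained by leaving leg $i$ open and applying $I_{r-1}$ to the other legs. The Hermite recursion gives $\delta Z_i[t]=I_r(t)$.

**(G4) The standard inverse of $\delta$.** For a centered polynomial $P$ with chaos components $P_r$, put $Z^0[P]=\sum_r\nabla P_r/r$. Then $\delta Z^0[P]=P$ and $\|Z^0[P]\|\le\|P\|$. By (G2), $\|\nabla V\,Z^0[P]\|\le C\|V\|\|P\|$.

### A.1 Proof of Proposition 5.1: inverting the divergence

The main ingredient bounds the dimension of an approximate intersection of subspaces.

**Lemma A.1.** *Let $\mathcal I_1,\dots,\mathcal I_r$ be subspaces of $(\mathbb R^D)^{\otimes r}$, and let $s'\geq1$ be an integer. Suppose that, for each $i$ and all vectors $(x^j)_{j\ne i}$, contracting the legs $j\neq i$ with these vectors maps $\mathcal I_i$ into a subspace of $\mathbb R^D$ of dimension at most $s'$. Let $Q_i$ be the orthogonal projector on $\mathcal I_i^\perp$, and put $w=\lfloor(e^29^rs')^r\rfloor+1$. Then $Q=\sum_iQ_i$ has fewer than $w$ eigenvalues in $[0,1/\log w]$, counted with multiplicity.*

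*Proof.* Otherwise there are orthonormal tensors $u_1,\dots,u_w$ with $\sum_i|Q_iu_\alpha|^2\le1/\log w$ for each $\alpha$. Take independent standard Gaussians $x^1,\dots,x^r$ and set
$$\omega=w^{-1/2}\big(\langle u_\alpha,x^1\otimes\dots\otimes x^r\rangle\big)_{\alpha\le w},\qquad Y=\omega\omega^\top .$$
Then $\mathbb EY=I_w/w$.

Write $\mathsf H(Y)=-\operatorname{Tr}Y\log Y$, and let $\mathbb E_i$ integrate over $x^i$ only. The subadditivity of matrix entropy (Chen and Tropp, 2014) states that, for a positive semidefinite function of independent variables,
$$\mathsf H(\mathbb EY)-\mathbb E\mathsf H(Y)\le\sum_{i=1}^r\mathbb E\big[\mathsf H(\mathbb E_iY)-\mathsf H(Y)\big].$$
Since $\mathbb E|\omega|^2=1$, Jensen's inequality and (G2) give
$$-\mathbb E\mathsf H(Y)=\mathbb E|\omega|^2\log|\omega|^2\le\log\mathbb E|\omega|^4\le r\log9 .$$
Hence
$$\log w\le\sum_{i=1}^r\mathbb E\mathsf H(\mathbb E_iY)+r^2\log9.\tag{2}$$

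Write $\omega=A_ix^i$, where the matrix $A_i$ does not depend on $x^i$. Then $\mathbb E_iY=A_iA_i^\top$. The splitting $u_\alpha=(I-Q_i)u_\alpha+Q_iu_\alpha$ gives $A_i=A_i'+A_i''$, with
$$\operatorname{rank}A_i'\le s',\qquad\sum_i\mathbb E|A_i''|^2\le1/\log w .$$
The $s'$ largest eigenvalues of $A_iA_i^\top$ sum to at most $|A_i|^2$, which has mean $1$. By the Eckart–Young theorem, the others sum to at most $|A_i''|^2$.

Any $N$ nonnegative eigenvalues with sum $a$ contribute at most $a\log(N/a)\le a\log N+1/e$ to $\mathsf H$. Therefore
$$\mathbb E\mathsf H(\mathbb E_iY)\le\log s'+\mathbb E|A_i''|^2\log w+1 .$$
Substituting in (2) gives $\log w\le r\log s'+2r+r^2\log9$, which contradicts the definition of $w$. ∎

**Choice of the subspaces.** Write $V=\mathbb EV+\sum_{j=1}^dI_j(T_j)$, where $T_j\in\mathbb R^m\otimes(\mathbb R^D)^{\otimes j}$ is symmetric in its $j$ legs and $|T_j|\le\|V\|$. For $1\le c\le j$, view $T_j$ as a linear map
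$$T_j^{(c)}:(\mathbb R^D)^{\otimes c}\to\mathbb R^m\otimes(\mathbb R^D)^{\otimes(j-c)} .$$
Let $E_c$ be spanned by the top $s$ right singular vectors of each $T_j^{(c)}$, for $c\le j\le d$, or by all of them if there are fewer. Then $\dim E_c\le ds$, and
$$|T_j^{(c)}e|^2\le\|V\|^2|e|^2/s\qquad\text{for all }e\perp E_c.\tag{3}$$

For a nonempty set $\mathcal B$ of at most $d$ of the $r$ legs, consider the tensor product of $E_{|\mathcal B|}$ on the legs in $\mathcal B$ with the full space on the other legs. Let $\mathcal I_i$ be the sum of these spaces over all $\mathcal B\ni i$.

Contract an element of $\mathcal I_i$ with vectors $(x^j)_{j\ne i}$. The result is a linear combination of the contractions of basis elements of $E_{|\mathcal B|}$ with $(x^j)_{j\in\mathcal B\setminus\{i\}}$. So Lemma A.1 applies with $s'=2^rds$.

**Tensors orthogonal to $\mathcal I_i$.** Let $t\perp\mathcal I_i$. By (G3), $\nabla V\,Z_i[t]$ is a sum of boundedly many Wick polynomials. Each comes from applying some $T_j^{(c)}$ to $t$ on a set $\mathcal B$ of $c$ legs. This set contains $i$, because the open leg is contracted with the derivative. Every slice of $t$ along $\mathcal B$ is orthogonal to $E_c$, so (3) gives
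$$\|\nabla V\,Z_i[t]\|^2\le C\|V\|^2|t|^2/s.\tag{4}$$

**Conclusion.** Let $\mathcal N$ be the spectral subspace of $Q$ for $[0,1/\log w]$, and put $\mathcal S_r=I_r(\mathcal N)$. Its dimension is less than $w\le Cs^r$.

Let $P=I_r(t)$ with $t$ symmetric, and suppose $P\perp\mathcal S_r$. Then $t\perp\mathcal N$, and we can define $t_i=Q_iQ^{-1}t$. These tensors satisfy
$$t_i\perp\mathcal I_i,\qquad\sum_it_i=t,\qquad\sum_i|t_i|^2=\langle t,Q^{-1}t\rangle\le|t|^2\log w .$$
Since $\log w\le C\log s$, the field $Z[P]=\sum_iZ_i[t_i]$ has the required properties by (G3) and (4). ∎

### A.2 Proof of Proposition 5.2: smoothness of the state

We construct a motion of the tokens that translates $S$ in any prescribed direction $\theta$. Each block of $n$ tokens corrects the error left by the previous one. Write $J=\nabla\Phi$.

**One block.** For $M\succeq0$, define a matrix $\mathcal T(M)$ by
$$\theta^\top\mathcal T(M)\theta=|\theta|^2+\min\Big\{\|Z\|^2+\|M^{1/2}JZ\|^2:\ \delta Z=\theta\cdot\Phi,\ \deg Z\le d-1\Big\}.$$
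The constraint is feasible by (G4). The minimizer is unique and linear in $\theta$, and we write it $Z_M(x)\theta$. By (G1),
$$\mathbb E[JZ_M]=\mathbb E[\Phi\Phi^\top]=I_m.\tag{5}$$

Apply Proposition 5.1 for $r=1,\dots,d$ to $V=M^{1/2}\Phi$, which has $\|V\|^2=\operatorname{Tr}M$. On a subspace of vectors $\theta$ of codimension at most $Cs^d$, we obtain
$$\theta^\top\mathcal T(M)\theta\le C\log s\,(1+\operatorname{Tr}M/s)\,|\theta|^2 .$$
On the whole space, (G4) gives the bound $C(1+\operatorname{Tr}M)|\theta|^2$.

By the min-max principle and $m\le L^2$, the $i$-th largest eigenvalue of $\mathcal T(M)$ is thus at most $C\log L\,(1+i^{-1/d}\operatorname{Tr}M)$. Summing these bounds and their squares, and using $d\ge3$, yields
$$\operatorname{Tr}\mathcal T(M)\le C\log L\,\big(\bar m+\bar m^{1-1/d}\operatorname{Tr}M\big),\qquad|\mathcal T(M)|\le C\log L\,\big(\bar m^{1/2}+\bar m^{1/2-1/d}\operatorname{Tr}M\big).\tag{6}$$

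**Iteration.** Put $M_0=L^6I_m$ and $M_b=\mathcal T(M_{b-1})/n$. By (1) and (6), for large $L$,
$$\operatorname{Tr}M_b\le C\log L\cdot\bar m/n+L^{-\eta/4}\operatorname{Tr}M_{b-1}.$$
Since $\operatorname{Tr}M_0\le L^8$ and $\bar m/n\ge1/L$, we have $\operatorname{Tr}M_b\le C\log L\cdot\bar m/n$ for all $b\ge36/\eta$. Applying the second bound of (6) to $M_{B-1}$, and using (1) again, gives
$$\operatorname{Tr}M_B\le C\log L\cdot\bar m/n\le L,\qquad|M_B|\le C\log L\cdot\sqrt{\bar m}/n.\tag{7}$$

Split the tokens into blocks $1,\dots,B$ of size $n$, and write $Z_b=Z_{M_{b-1}}$. Starting from $\Theta_B=I_m$, define
$$\Theta_{b-1}=\Big(I_m-\frac1n\sum_{\ell\in\text{block }b}J(x_\ell)Z_b(x_\ell)\Big)\Theta_b,\qquad A_\ell=\frac1nZ_b(x_\ell)\Theta_b\quad(\ell\in\text{block }b).$$
Stack the $A_\ell$ into a matrix $A$, whose $m$ columns are vector fields on the space of all tokens. By telescoping,
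$$\nabla S\,A=I_m-\Theta_0.\tag{8}$$

Fix $\theta$ and put $\theta_b=\Theta_b\theta$, which depends only on the blocks with index greater than $b$. Define $\Xi_0$ by $\theta\cdot\Xi_0=\delta(A\theta)$. Then
$$\theta\cdot\Xi_0=\frac1n\sum_b\sum_{\ell\in\text{block }b}\theta_b\cdot\Phi(x_\ell),$$
and the terms of this sum are orthogonal. Thus $\mathbb E(\theta\cdot\Xi_0)^2=\sum_b\mathbb E|\theta_b|^2/n$.

Given $\theta_b$, equation (5) shows that $\theta_{b-1}$ is an average of $n$ independent centered vectors. The definition of $M_b$ therefore gives
$$\mathbb E\,\theta_{b-1}^\top M_{b-1}\theta_{b-1}+\frac1n\mathbb E|\theta_b|^2+\sum_{\ell\in\text{block }b}\mathbb E|A_\ell\theta|^2\le\mathbb E\,\theta_b^\top M_b\theta_b .$$
Summing over $b$,
$$L^6\,\mathbb E|\Theta_0\theta|^2+\mathbb E(\theta\cdot\Xi_0)^2+\mathbb E|A\theta|^2\le\theta^\top M_B\theta .$$
Hence $\mathbb E\,\Xi_0\Xi_0^\top\preceq M_B$. Summing over an orthonormal basis and using (7), we also get
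$$\|\Theta_0\|^2\le L^{-5},\qquad\|\Xi_0\|^2\le L,\qquad\|A\|^2\le L.\tag{9}$$

**Removing the last error.** Fix a smooth function $\psi_0$ with values in $[0,1]$, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Set
$$\psi=\psi_0(|\Theta_0|^2),\qquad R=\psi\,(I_m-\Theta_0)^{-1},$$
with $R=0$ where $\psi=0$. By (9), $\mathbb P(\psi\ne1)\le8L^{-5}\le L^{-4}$. By (8), $\nabla S\,AR=\psi I_m$. The claimed identity then follows from (G1), with $\theta\cdot\Xi=\delta(AR\theta)$.

We have $\|R-I_m\|_{\rm op}\le C|\Theta_0|$ and $|\nabla R|\le C\sqrt m\,|\nabla\Theta_0|$ pointwise. The product rule gives
$$|\Xi-\Xi_0|\le C|\Theta_0||\Xi_0|+C\sqrt m\,|A||\nabla\Theta_0| .$$
The maps $\Theta_0$, $\Xi_0$ and $A$ are polynomials of degree at most $2dB$. So (G2) and (9) give $\mathbb E|\Xi-\Xi_0|^2\le CmL^{-4}\le CL^{-2}$. For large $L$, the matrix $M=2M_B+I_m/L$ dominates $\mathbb E\,\Xi\Xi^\top$. It satisfies the stated bounds by (7). ∎

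### A.3 Proof of Proposition 5.3: polynomial shifts

Put $K_0=\lceil1/\kappa\rceil+1$ and $K=K_0+\lceil K_0/\kappa\rceil+1$.

**The expansion.** Starting from $\Gamma_1=V$, we define polynomials $\Gamma_j$ with values in $(\mathbb R^m)^{\otimes j}$ and of degree at most
$$r_j=j(d-2)+2 .$$
At step $j$ we choose a space $\mathcal D_j$ of scalar polynomials and a linear operator $\mathcal Z_j$. Every polynomial $P$ of degree at most $r_j$ is then written $P=\Pi_jP+\delta\mathcal Z_jP$, where $\Pi_j$ is the orthogonal projector on $\mathcal D_j$.

- For $j<K_0$, the space $\mathcal D_j$ consists of the constants, and $\mathcal Z_jP=Z^0[P-\mathbb EP]$.
- For $j\ge K_0$, the space $\mathcal D_j$ is the sum of the constants and of the spaces $\mathcal S_r$, $r\le r_j$, of Proposition 5.1. The operator $\mathcal Z_j$ applies the map of that proposition to each chaos component of $P-\Pi_jP$.

In both cases $\|\mathcal Z_jP\|^2\le C\log L\,\|P\|^2$. For each multi-index $\alpha$ and each $\mu\le m$, set
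$$(\Gamma_{j+1})_{\alpha\mu}=\nabla V_\mu\cdot\mathcal Z_j(\Gamma_j)_\alpha .$$
Its degree is at most $(d-1)+(r_j-1)=r_{j+1}$.

For $\tau\in[0,1]$, (G1) gives
$$\mathbb E\langle\Gamma_j,\nabla^jh(\tau V)\rangle=\mathbb E\langle\Pi_j\Gamma_j,\nabla^jh(\tau V)\rangle+\tau\,\mathbb E\langle\Gamma_{j+1},\nabla^{j+1}h(\tau V)\rangle .$$
Since $h(V)-h(0)=\int_0^1\langle V,\nabla h(\tau V)\rangle\,d\tau$, it follows that
$$|\mathbb Eh(V)-h(0)|\le\sum_{j<K}\|\Pi_j\Gamma_j\|+\|\Gamma_K\|.\tag{10}$$

**The remainder.** We have $\|V\|^2=\operatorname{Tr}\Sigma\le L$, so (G4) gives $\|\Gamma_{K_0}\|^2\le CL^{K_0}$. For $j\ge K_0$, Proposition 5.1 gives $\|\Gamma_{j+1}\|^2\le L^{-\kappa+o(1)}\|\Gamma_j\|^2$. By the choice of $K$, we obtain $\|\Gamma_K\|^2\le L^{-\kappa+o(1)}$.

**The projected terms.** For independent standard Gaussians $x,x'$, let $G_j(x,x')=\langle\Gamma_j(x),\Gamma_j(x')\rangle$. Then $\|G_1\|=|\Sigma|$. The definition of $\Gamma_{j+1}$ gives
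$$G_{j+1}=\big\langle(\mathcal Z_j\otimes\mathcal Z_j)G_j,\ (\nabla\otimes\nabla)G_1\big\rangle ,$$
where the two factors of each operator act on $x$ and $x'$, and the inner product is that of $D\times D$ matrices.

The two matrices have $L^2$ norms at most $C\log L\,\|G_j\|$ and $d\,\|G_1\|$. By Cauchy–Schwarz and (G2), $\|G_{j+1}\|\le C\log L\,|\Sigma|\,\|G_j\|$. Hence $\|G_j\|\le L^{o(1)}|\Sigma|^j$.

If $(e_i)$ is an orthonormal basis of $\mathcal D_j$, then
$$\|\Pi_j\Gamma_j\|^2=\mathbb E\Big[G_j(x,x')\sum_ie_i(x)e_i(x')\Big]\le\sqrt{\dim\mathcal D_j}\;\|G_j\| .$$
For $j<K_0$, the dimension is $1$ and $|\Sigma|\le L^{-\kappa}$, so this is at most $L^{-\kappa+o(1)}$. For $j\ge K_0$, the dimension is at most $Cs^{r_j}$, so
$$\|\Pi_j\Gamma_j\|^2\le L^{o(1)}\,s\,\big(s^{d/2-1}|\Sigma|\big)^j\le L^{1-j\kappa+o(1)}\le L^{-\kappa+o(1)} .$$
Each of the $K$ terms in (10) is therefore at most $L^{-\kappa/2+o(1)}$. ∎

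## B Risk of polynomial states

### B.1 Proof of Theorem 4.1: the lower bound

Replace the coordinates of $\Phi$ by an orthonormal basis of the span of their centered versions. This does not increase $m$ and does not change the information in $U$. If the span is trivial, the risk is $1$.

Take $B$ and $M$ from Proposition 5.2, and $K$ from Proposition 5.3 with $\kappa=\eta/4$. Put $N=KBn=O(L^{1-\eta/2})$, which is less than $L$ for large $L$.

**Smoothing.** Let $(S^i,\psi^i,\Xi^i)_{i\le K}$ be independent copies of the variables of Proposition 5.2. Their sum $\bar S=\sum_iS^i$ is the state of $N$ Gaussian tokens. For a smooth compactly supported $F$ with $|F|\le1$, define
$$h(u)=\mathbb E\big[\psi^1\cdots\psi^K\,F(M^{-1/2}u+\bar S)\big].$$
For $j\le K$, integrate by parts once in each of the first $j$ copies. For every fixed tensor $\Gamma$, this gives
$$\langle\nabla^jh(u),\Gamma\rangle=\mathbb E\Big[\psi^{j+1}\cdots\psi^K\,F(M^{-1/2}u+\bar S)\,\Big\langle\Gamma,\bigotimes_{i\le j}M^{-1/2}\Xi^i\Big\rangle\Big].$$
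The vectors $M^{-1/2}\Xi^i$ are independent, with second-moment matrices at most $I_m$. The right side is thus at most $|\Gamma|$ in absolute value, and $|\nabla^jh|\le1$.

**Deleting one token.** Fix reals $t,z$ with
$$|t|\le L^{\eta/(20d)}+\log L,\qquad|z|\le\log L.\tag{11}$$
Let $x=tk^*+zv^*+a$, where $a$ is standard Gaussian on $\{k^*,v^*\}^\perp$ and independent of $\bar S$. Expand $\theta\cdot\Phi$ in Hermite polynomials of the two distinguished coordinates. Cauchy–Schwarz gives
$$\mathbb E_a(\theta\cdot\Phi(x))^2\le C(1+t^2+z^2)^d|\theta|^2\le L^{\eta/10+o(1)}|\theta|^2 .$$
So $V=M^{1/2}\Phi(x)$, as a polynomial in $a$, satisfies $\Sigma\preceq L^{\eta/10+o(1)}M$.

Take $s=\lfloor\bar m^{1/d}\rfloor+1$, which lies in $[2,L]$. By (1) and Proposition 5.2,
$$\operatorname{Tr}M\le s\,L^{-\eta/2+o(1)},\qquad|M|\le s^{1-d/2}L^{-\eta/2+o(1)} .$$
Since $\eta/2-\eta/10>\kappa$, Proposition 5.3 applies for large $L$.

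Removing the weights $\psi^i$ changes $h$ by at most $KL^{-4}$. Taking the supremum over $F$, we obtain, uniformly under (11),
$$d_{\rm TV}\big(\bar S+\Phi(x),\ \bar S\big)\le L^{-\eta/8+o(1)}.\tag{12}$$

**The two tasks.** By symmetry, condition on $\epsilon^*=1$. Put $\tilde U=\sum_{\ell\ge2}\Phi(X_\ell)$, which is independent of $y=z_1$. In both tasks, $(\chi_1,z_1)$ satisfies (11) with probability at least $1-1/L$.

In spiked-SLR, the other tokens are independent standard Gaussians. We apply (12) to $N$ of them, conditionally on $(\chi_1,z_1)$. Adding the remaining independent tokens cannot increase the distance.

In max-SLR, the index $\epsilon^*$ maximizes the utilities $\nu\chi_\ell+\zeta_\ell$, with independent Gumbel variables $\zeta_\ell$. At $\nu=\infty$, the utilities are $\chi_\ell$. Condition also on the winning utility. The other tokens are then independent, and each is a standard Gaussian token conditioned on having a smaller utility.

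Let $q$ be the probability that an unconditioned utility exceeds the winning one, so that $\mathbb Eq=1/(L+1)$. Replacing $N$ of the conditioned tokens by unconditioned ones changes the laws of $U$ and $\tilde U$ by at most $Nq$ each. We can then apply (12) as before.

In both cases,
$$\Delta:=d_{\rm TV}\big((y,U),(y,\tilde U)\big)\le L^{-\eta/8+o(1)}+\frac{2N+1}{L}=L^{-\eta/8+o(1)} .$$

**From total variation to risk.** Let $\hat y(U)=\mathbb E[y\mid U]$. The minimal risk over decoders is $1-\mathbb E\hat y^2$. By independence, $\mathbb E[y\operatorname{sign}\hat y(\tilde U)]=0$. An optimal coupling and Cauchy–Schwarz then give
$$\mathbb E|\hat y|=\mathbb E[y\operatorname{sign}\hat y(U)]\le2\sqrt\Delta .$$
Also $\mathbb E|\hat y|^3\le\mathbb E|y|^3\le2$. Therefore, for large $L$,
$$\mathbb E\hat y^2\le\big(\mathbb E|\hat y|\ \mathbb E|\hat y|^3\big)^{1/2}\le2\Delta^{1/4}\le L^{-\eta/40}.\qquad∎$$

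### B.2 Proofs of Proposition 4.2 and Corollary 4.3: the construction

We use Theorem 1.1 of Chiantini et al. (2017) in the following form. Let $d\ge3$, $D_0\ge7$ and $L<\binom{D_0+d-1}{d}/D_0$. For $(a_1,\dots,a_L)$ outside a proper algebraic subset of $(\mathbb C^{D_0})^L$, the tensor $\sum_\ell a_\ell^{\otimes d}$ has a unique decomposition into $L$ terms of the form $a^{\otimes d}$, up to their order. Our choice of $D_0$ meets the condition, since $\binom{D_0+d-1}{d}\ge D_0^d/d!>D_0L$.

Let $a_\ell$ be the projection of $X_\ell$ on a $D_0$-dimensional subspace containing $k^*$ and $v^*$. Use as features all monomials of degree at most $d$ on this subspace.

The law of $(a_\ell)_\ell$ has a density, so it avoids the exceptional set almost surely. The state thus determines the real vectors $a_\ell$ up to order and sign. Almost surely, distinct choices of signs give distinct sums, so $\sum_\ell a_\ell$ fixes the signs. This reconstruction is measurable, as the inverse of an injective Borel map. The Bayes predictor is a symmetric function of the pairs $(\chi_\ell,z_\ell)$, hence a function of the state.

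To use heads instead of monomials, consider the span of the functions $x\mapsto\sigma(k\cdot x)(v\cdot x)$, with $k,v$ in the subspace. Taking $k=0$ gives all linear forms. Rescaling $k$ and extracting the leading coefficient gives all products $(k\cdot x)^{d-1}(v\cdot x)$, which span the forms of degree $d$. These are the only features used above. The span has a basis of at most $\binom{D_0+d}{d}$ heads, which proves Proposition 4.2.

For Corollary 4.3, take $d=p+1$, so that $d/(d-1)=1+1/p$. Part 2 follows from Proposition 4.2, and the first claim of part 1 from Theorem 4.1. If $D\le L^{1/p-a}$, the polynomials of degree at most $d$ form a space of dimension at most $(D+1)^d\le L^{1+1/p-a}$ for large $L$. Theorem 4.1 applied to a basis of this space gives the second claim. ∎

### B.3 Proof of Proposition 4.4: linear attention

View $X$ as an $L\times D$ matrix. A state of degree two is a function of $X^\top\mathbf 1$ and $X^\top X$. Let $O$ be an independent Haar-distributed orthogonal matrix fixing $\mathbf 1$. Then $OX$ has the same law and the same state as $X$. Hence
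$$\mathbb E[y\mid U]=\mathbb E[\bar y\mid U],\qquad\text{where }\bar y=\mathbb E_O\,y(OX).$$
The risk is therefore at least $1-\mathbb E\bar y^2$.

Write $\chi=\bar\chi\mathbf 1+\chi^c$ and $z=\bar z\mathbf 1+z^c$, with $\chi^c,z^c\perp\mathbf 1$. Decompose
$$z^c=\xi\,\frac{\chi^c}{|\chi^c|}+z^\perp,\qquad\xi=\frac{\langle z^c,\chi^c\rangle}{|\chi^c|}.$$
Given $X$, the vector $\omega=O\chi^c/|\chi^c|$ is uniform on the unit sphere of $\mathbf 1^\perp$, and it determines the selected index of $OX$. Given also $\omega$, the law of $Oz^\perp$ is symmetric. Thus $\bar y=\bar z+\xi\,\mathbb E\max_\ell\omega_\ell$.

The norm and direction of $\chi^c$ are independent, and $\mathbb E\max_\ell\chi^c_\ell=f(L)$. So $\mathbb E\max_\ell\omega_\ell=f(L)/c_L$. The variables $\bar z\sim\mathcal N(0,1/L)$ and $\xi\sim\mathcal N(0,1)$ are independent, which gives
$$\mathbb E\bar y^2=\frac1L+\frac{f(L)^2}{c_L^2}.$$
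Finally, $\bar y$ is a function of the four sums $\sum_\ell\chi_\ell$, $\sum_\ell z_\ell$, $\sum_\ell\chi_\ell^2$ and $\sum_\ell\chi_\ell z_\ell$. The bound is attained with these four features. ∎
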